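# Learning the Tight Causal Bound from a Nearly Perfect Proxy Can Take Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A single proxy $W$ of a latent confounder $U$ bounds a causal effect when the transition matrix $P(W\mid U)$ is known up to intervals. Zhang's PI-SFP method computes a relaxation of this bound. We ask how much of the gap to the tight bound can be recovered from $n$ observations.

We use the information leakage model of that paper. Both variables have $d$ levels, and each level is recorded correctly with probability at least $1-\epsilon$, for any fixed $0<\epsilon\le 1/4$. The treated mass of each level has a known positive floor. The relaxed bound can then be certified at rate $n^{-1/2}$. For the tight bound, the best rate of a uniformly valid lower confidence bound is $n^{-2^{-\Theta(d^2)}}$ at the worst observed distribution. This rate occurs even under point identification, with propensities in $[1/3,2/3]$.

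We also construct a distribution with polynomially bounded denominators and polynomially small propensities at which the effect is point identified and at least $0.99$. There PI-SFP returns at most $0.01$, and certifying more than $0.01$ takes $2^{2^{\Theta(d^2)}}$ observations. These examples have a binary treatment and $O(d^2)$ outcome values. With binary treatment, binary outcome and general intervals, the worst-case rate exponent lies between $d^{-O(d)}$ and $2^{-\Omega(d)}$.

**Keywords:** Causality; Partial identification; Proxy variables; Sample complexity; Łojasiewicz inequality

## 1 Introduction

A confounder measured with error can still be adjusted for if the error mechanism is known and invertible [2]. Often the mechanism is known only approximately. Zhang [1] therefore confines $P(W\mid U)$ to a box of entrywise intervals and seeks the smallest causal effect compatible with the observed distribution. Since the exact feasible region is hard to describe, that paper enlarges it to a product of three polytopes. The branch-and-bound algorithm PI-SFP solves the relaxed program.

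The evident way to improve on this is to replace the relaxed bound by the tight one. At the population level this is a computational task. An analyst, however, has a sample, and needs a bound that holds with stated confidence.

We determine the worst-case statistical price of this improvement. For a confounder with $d$ levels, the rate exponent falls from $1/2$ to $2^{-\Theta(d^2)}$, and the sample size grows from polynomial to doubly exponential. No restriction is placed on computation. The examples need $O(d^2)$ outcome values, but they lie in the one-parameter model used for the simulations in [1], where every admissible matrix is close to the identity.

Section 2 reviews the two bounds and earlier work. Section 3 fixes the sampling framework, Section 4 gives the construction, and Section 5 states the main theorems. Section 6 treats binary outcomes and discusses the scope of the results. Proofs are in the appendix.

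## 2 Preliminaries

The causal graph has edges $U\to W$, $U\to X$, $U\to Y$ and $X\to Y$. The variables $U$ and $W$ take the same $d\ge2$ values, called *strata*. The pair $(X,Y)$ takes $K$ values, called *cells*. Let $M=P(W\mid U)$, and let $\Phi$ be the $d\times K$ joint probability table of $U$ and $(X,Y)$. The observed table is $P=M\Phi$.

Fix a treatment $x$ and an outcome $y$. As in [1], put
$$\theta=f(y,U,X=x),\qquad \psi=f(U,X=x),\qquad \omega=f(U,X\ne x).$$
Their observed counterparts are $a=M\theta$, $b=M\psi$ and $c=M\omega$. The *propensities* are $\psi_u/(\psi_u+\omega_u)$, and the causal effect is
$$\tau(\Phi)=f(Y_x=y)=\sum_u\theta_u\Big(1+\frac{\omega_u}{\psi_u}\Big).\tag{1}$$
The tight bound requires one admissible $M$ to explain every column of $P$. The relaxation constrains $\theta,\psi,\omega$ separately.

**Bounds from proxies.** Point identification with a known mechanism is studied in [2, 3]. Molinari [4] treats restrictions on a misclassification matrix, including a lower bound on its diagonal. Other bounds from imperfect information about a latent variable appear in [5, 6, 7]. Duarte et al. [8] compute sharp bounds in discrete models by polynomial programming. Boushehrian et al. [9] prove lower bounds on the size of sharp analytical formulas for instrumental variables, which is a question about the population distribution.

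**Inference on bounds.** Chernozhukov, Hong and Tamer [10] derive rates for identified sets from an assumed growth exponent of a criterion function. The closest impossibility result we know is Voronin's [11]: values of linear programs with estimated coefficients are pointwise root-$n$ estimable, but not uniformly estimable without restrictions. We instead fix one causal model and quantify how slowly every uniformly valid procedure converges at a single distribution. For comparison, the worst-case exponent for one-dimensional mixtures with $k$ components is of order $1/k$ [12].

**Borrowed ideas.** Repeated squaring is the classical source of extreme exponents in real algebraic geometry; see [13, Example 1] and [14, Example 13]. Shitov [15] encodes polynomial systems in nonnegative factorizations. Our use of cyclic zero patterns is inspired by prime nonnegative matrices [16]. Extracting quadratically many products from one matrix product follows the idea of Strassen's degeneration [17]. The upper bounds apply [13, 14] to a description with $O(d^2)$ variables, as Moitra [18] does for nonnegative rank.

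In our setting $M=I$ always explains the table. The difficulty is to force every explanation that changes the causal effect to carry out $\Omega(d^2)$ successive squarings using only $d$ strata. Our contributions are:

- a lower bound on the rate of every valid confidence bound, under point identification and strict overlap (Theorem 1);
- an example in which PI-SFP is loose by almost the whole unit interval, yet cannot be appreciably improved without doubly exponentially many samples (Theorem 2);
- matching upper bounds, and a root-$n$ bound for the relaxation (Theorem 3);
- an exponentially small exponent for binary treatment and outcome under a general box (Theorem 4).

## 3 A sampling framework for partial identification

### 3.1 Definitions and assumptions

We write $|v|$ for the sum of the entries of $v$, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The vectors $e_u$ form the standard basis, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes absolute constants. Throughout, $0<\epsilon\le1/4$.

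**Assumption 1 (information leakage).** $M$ belongs to $\mathscr P_\epsilon$, the set of column-stochastic matrices with all $M_{uu}\ge1-\epsilon$.

**Assumption 2 (floor).** $\psi_u\ge\delta$ for all $u$, where $\delta>0$ is known.

Both are imposed in the simulations of [1]. Under Assumption 1, $\|I-M\|_{1\to1}\le1/2$, so $\|M^{-1}\|_{1\to1}\le2$.

**Definition 1.** A *model* is a pair $(M,\Phi)$ satisfying both assumptions. We consider only tables $P$ generated by some model. The *tight bound* $L(P)$ is the minimum of $\tau(\Phi)$ over models with $M\Phi=P$. The effect is *point identified* at $P$ if all these models have the same $\tau$.

**Definition 2.** Let
$$Q(v,l)=\{p\in\mathbb R^d:\ l\le p_u\le v_u/(1-\epsilon)\text{ for all }u,\ |p|=|v|\}.$$
The *PI-SFP bound* $R(P)$ is the minimum of (1) over $\theta\in Q(a,0)$, $\psi\in Q(b,\delta)$ and $\omega\in Q(c,0)$.

This is program (14) of [1] for the box $\mathscr P_\epsilon$, with the floor imposed. Its remaining inequalities, $v\le(1-\epsilon)p+\epsilon|p|\mathbf 1$, follow from those displayed. We have $R(P)\le L(P)$, and $R(P)$ depends only on $(a,b,c)$.

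**Definition 3.** A possibly randomized statistic $\hat L$ of $n$ independent observations of $(W,X,Y)$ is *valid* if $\Pr(\hat L\le\tau(\Phi))\ge0.95$ under every model.

### 3.2 The two-point principle

**Lemma 1.** Let $(M',\Phi')$ be a model with table $P'$, and let $\|P-P'\|_1\le1/(10n)$. Every valid $\hat L$ satisfies $\Pr_P(\hat L\le\tau(\Phi'))\ge0.9$.

This is Le Cam's argument: the two sample distributions are within total variation $n\|P-P'\|_1/2\le0.05$. Only validity at $(M',\Phi')$ is used.

## 4 Construction

We first express a long squaring chain through one matrix product. We then build a table in which a distinguished stratum $h$ can be misclassified only if the chain has a nonzero solution. Finally, we arrange that the effect can change only if $h$ is misclassified.

### 4.1 Row systems

A *row system of size $m$* is a finite list of inequalities in unknown matrices $S,T\in[0,1]^{m\times m}$. Each inequality is linear either in one row of $T$, or in one row of $S$ together with the same row of $ST$. Coefficients and right-hand sides lie in $[-1,1]$, and an equality counts as two inequalities. One entry $z$ of $S$ is *marked*.

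**Lemma 2.** Let $r$ be a power of two and $N=r^2$. There are row systems $\mathcal R_\Delta$, $0\le\Delta\le1$, of size $4r$, with $O(r^2)$ inequalities and coefficients $0,\pm1$, such that:

1. Two inequalities on the same row have right-hand sides $\Delta$ and $1-\Delta$. All other right-hand sides are $0,\pm1$, and nothing else depends on $\Delta$.
2. Every solution of $\mathcal R_0$ has $z=0$.
3. If $0\le\xi\le1/4$ and $\Delta=\xi^{2^N}$, then $\mathcal R_\Delta$ has a solution with $z=\xi/2$.

The proof is in Appendix A.1.

### 4.2 Design vectors

Fix a row system of size $m$, an integer $d\ge6m+9$, and parameters
$$\rho=\frac1{10d},\qquad 0<s\le\frac{\epsilon}{40d^2}.$$

Extend $S$ to an $(m+1)\times(m+1)$ matrix $S^+$ by appending a zero row and then a column that makes every row sum $m$. Extend $T$ likewise. The top-left $m\times m$ block of $S^+T^+$ is $ST$.

Let $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$ consist of three groups of $m+1$ strata. Consider $\Gamma\times\Gamma$ matrices of the form
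$$B=\begin{pmatrix}0&sS^+&-s^2Z\\0&0&sT^+\\0&0&0\end{pmatrix},\qquad
(I-B)^{-1}=\begin{pmatrix}I&sS^+&s^2(S^+T^+-Z)\\0&I&sT^+\\0&0&I\end{pmatrix}.\tag{2}$$
Let $t_u$ equal $sm-s^2m^2$, $sm$ and $0$ on the three groups respectively. If $B\mathbf 1=t$, then $S^+T^+-Z$ has zero row sums. Hence
$$B\mathbf 1=t\ \text{ and }\ (I-B)^{-1}\ge0\quad\Longleftrightarrow\quad Z=S^+T^+.\tag{3}$$
The marked entry corresponds to strata $g_1\in\Gamma_1$ and $g_2\in\Gamma_2$ with $B_{g_1g_2}=sz$.

Now regard $B$ as an unknown matrix with zero diagonal. Require that it has the form (2) with $S,T\in[0,1]^{m\times m}$. Require also that the row system holds with the top-left block of $Z$ in place of $ST$.

These requirements form a list $\mathcal L$ of linear inequalities, each on one row $u$ of $B$. The block form contributes $O(m^2)$ of them. Writing row sums as averages and rescaling, each becomes
$$\sum_{v\in\Gamma\setminus\{u\}}\ell_vB_{uv}\le s^2\ell_0,\qquad |\ell_v|,|\ell_0|\le1,\tag{4}$$
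with $\ell_0=0$ when $u\in\Gamma_3$.

Choose three further strata $h,o,k$, and let $\Gamma'$ be the set of remaining strata. Since $|\Gamma'|\ge|\Gamma|$, we can give each $u\in\Gamma$ its own partner $u'\in\Gamma'$. The list $\mathcal D$ of *design vectors* in $\mathbb R^d$ is:

- **(D1)** $e_v+\rho\mathbf 1$, for every stratum $v$.
- **(D2)** $e_v+se_h$ for $v\in\Gamma'\cup\{k\}$; $\ p^\circ=e_o+se_k$; $\ e_{g_1}+se_{g_1'}+se_o$; and $e_h+e_o+e_k$.
- **(D3)** $\sum_{u\in\Gamma}\big(e_u+s(1-t_u)e_{u'}\big)+s(1-t_{g_1})e_o$.
- **(D4)** $\mathbf 1-(1-t_u)e_u-e_{u'}$, for $u\in\Gamma$.
- **(D5)** $\mathbf 1-(1-t_u)e_u+\frac12\big(s^2\ell_0e_u+\sum_v\ell_ve_v\big)$, for each inequality (4).
- **(D6)** $\mathbf 1+e_{g_2}-e_k-\big(1-s(1-t_{g_1})\big)e_o$.

All their entries lie in $[0,2]$.

**Lemma 3.** Let $M\in\mathscr P_\epsilon$ satisfy $M^{-1}p\ge0$ for all $p\in\mathcal D$. If $Me_h\ne e_h$, the row system has a solution with $z>0$.

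For the converse, take a solution and form $B$ with $Z=S^+T^+$. For $0\le\zeta\le s$, define $\tilde M$ by
$$\begin{aligned}
\tilde Me_u&=(I-B)^{-1}e_u+se_{u'}+s\,1_{\{u=g_1\}}e_o&&(u\in\Gamma),\\
\tilde Me_v&=e_v+se_h&&(v\in\Gamma'\cup\{k\}),\\
\tilde Me_o&=e_o+se_k,\qquad \tilde Me_h=e_h+\zeta e_o.
\end{aligned}\tag{5}$$

**Lemma 4.** For some $\zeta\in[s^2z,(1+2sd)s^2z]$, we have $\tilde M^{-1}p\ge0$ for all $p\in\mathcal D$, and $\sum_{p\in\mathcal D}\tilde M^{-1}p\ge\mathbf 1$. Dividing each column of $\tilde M$ by its sum gives a matrix in $\mathscr P_\epsilon$.

These lemmas are proved in Appendices A.2 and A.3.

### 4.3 The observed table

Take $0<\nu\le1/2$ and $\kappa,\lambda>0$, and put
$$q=\sum_{p\in\mathcal D}p,\quad \gamma=\frac{\nu^2}{|q|},\quad \tilde c=p^\circ+\gamma q,\quad \tilde b=\kappa(\tilde c+\lambda e_h),\quad \Omega=|\tilde b|+|\tilde c|.$$
The treatment is binary, and the nonzero columns of $\Omega P$ are as follows.

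| Cell | Column |
|---|---|
| $X\ne x$, one outcome value per column | $p^\circ$, and $\gamma p$ for each $p\in\mathcal D$ |
| $X=x$, one outcome value other than $y$ | $\kappa\nu p^\circ$ |
| $X=x$, $Y=y$ | $\tilde b-\kappa\nu p^\circ$ |

Assume $\delta\le\delta_0:=\kappa\gamma/\Omega$. Since $q\ge\mathbf 1$, the pair $(I,P)$ is a model.

**Lemma 5.** (a) If the row system has no solution with $z>0$, every model with table $P$ has
$$1-\tau=\frac{\nu(1+s)}{\Omega}(\kappa+1).\tag{6}$$

(b) Given a solution, take $\zeta$ from Lemma 4, and suppose that $\sigma:=\lambda\zeta/(1+s^2\zeta)\le1-\nu$. Then some model with table $P$ has
$$1-\tau=\frac{\nu(1+s)}{\Omega}\Big(\kappa+\frac{\tilde\omega_o}{\tilde\omega_o-\sigma}\Big),\qquad\text{where }1\le\tilde\omega_o\le1+\nu^2.\tag{7}$$

(c) If $\kappa=1$ and $\lambda=\gamma/2$, both that model and $(I,P)$ have propensities in $[1/3,2/3]$.

The proof is in Appendix A.4.

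## 5 Theoretical analysis

Assumptions 1 and 2 are in force. For $d\ge33$, let $r$ be the largest power of two with $24r+9\le d$, and put $N=r^2$. Then
$$N\ge(d/57)^2.$$

**Theorem 1 (rate).** For every $d\ge33$ there are a table $P$, with binary treatment and $O(d^2)$ outcome values, and numbers $c_0,\delta_0\ge(\epsilon/d)^C$ such that the following holds for $\delta\le\delta_0$. The effect is point identified at $P$, and for every $n\ge1$ every valid $\hat L$ satisfies
$$\Pr{}_P\Big(\hat L\le L(P)-c_0\,n^{-2^{-N}}\Big)\ge0.9.$$
The table is generated by a model with propensities in $[1/3,2/3]$. The conclusion holds even if validity is required only for such models.

**Theorem 2 (sample size).** For every $d\ge33$ and $0<\eta<1/2$ there are a table $P$, with binary treatment and $O(d^2)$ outcome values, and a number $\delta_0\ge(\epsilon\eta/d)^C$ such that the following holds for $\delta\le\delta_0$.

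1. The entries of $P$ have a common denominator at most $(d/(\epsilon\eta))^C$.
2. The effect is point identified and $L(P)\ge1-\eta$, whereas $R(P)\le\eta$.
3. For every $n\le4^{2^N}$, every valid $\hat L$ satisfies $\Pr_P(\hat L\le\eta)\ge0.9$.

For example, at $d=105$ the rate in Theorem 1 is $n^{-1/65536}$, and Theorem 2 applies up to $n=4^{65536}$.

Both theorems compare the tables built from $\mathcal R_0$ and $\mathcal R_\Delta$. These differ in two entries, by less than $\Delta$. The first forbids any misclassification of $h$, while the second permits an amount of order $\Delta^{2^{-N}}$. Details are in Appendix A.5.

The next theorem shows that the order $d^2$ is optimal in both results, and that the relaxation escapes them.

**Theorem 3 (upper bounds).** There are valid statistics $\hat R$ and $\hat L$ such that, at every table $P$, each of the following holds with probability at least $0.95$.

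1. $\hat R\ge R(P)-1200\,\delta^{-2}\sqrt{d/n}$.
2. $\hat L\ge L(P)-C_P\,n^{-2^{-Cd^2}}$, where $C_P$ depends on $P,\epsilon,\delta$ but not on $n$.
3. $\hat L\ge L(P)-\eta$, provided that $\epsilon$, $\delta$, $\eta>0$ and all entries of $P$ are multiples of $1/H$ for a positive integer $H$, and $n\ge(HKd)^{2^{Cd^2}}$.

The proof is in Appendix A.6.

**Remark 1.** The untreated columns in Section 4.3 may be labelled by distinct treatment levels instead of distinct outcomes. Theorems 1 and 2 therefore also hold with a binary outcome and $O(d^2)$ treatment levels.

## 6 Further discussions and extensions

### 6.1 Binary treatment and outcome

The tables above have many cells and some zero entries. For the general boxes of [1], an exponentially small exponent needs neither feature. A *box* $\mathscr P$ is the set of column-stochastic $d\times d$ matrices whose entries lie in prescribed closed intervals, which may be single points. In this subsection, $M\in\mathscr P$ replaces Assumption 1.

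**Theorem 4.** Let $X$ and $Y$ be binary, $d\ge10$, and $N'=\lfloor(d-6)/4\rfloor$.

(a) There are a box $\mathscr P\subseteq\mathscr P_\epsilon$, a strictly positive table $P$ and numbers $c_0,\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Exactly one model generates $P$, and its propensities lie in $[1/3,2/3]$. For every $n\ge1$, every valid $\hat L$ satisfies
$$\Pr{}_P\Big(\hat L\le L(P)-c_0\,n^{-2^{-N'}}\Big)\ge0.9.$$

(b) For every box and every $\delta>0$ there is a valid $\hat L$ such that, at every table $P$,
$$\Pr{}_P\Big(\hat L\ge L(P)-C_P\,n^{-d^{-Cd}}\Big)\ge0.95,$$
with $C_P$ independent of $n$.

The proof is in Appendix A.7.

### 6.2 Scope

These are worst-case results. They do not assert that typical tables are hard, or that PI-SFP cannot be improved at a given table. They concern uniform validity, and do not exclude procedures that assume additional regularity.

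Two questions remain open. Theorem 4 leaves a factor $\log d$ in the logarithm of the exponent. We also do not know the worst-case exponent when $X$ and $Y$ are both binary and the box is $\mathscr P_\epsilon$ itself.

## 7 Conclusions

The relaxation in PI-SFP was introduced to obtain an explicit feasible region. It also has a statistical justification. In the leakage model with a polynomial floor, polynomially many observations certify the relaxed bound. The tight bound can be far better, but with many outcome values its certification takes doubly exponentially many observations in the worst case, however small the fixed misclassification rate is.

## Appendix

### A.1 The proof of Lemma 2

Identify $0,\dots,r-1$ with their binary expansions. Let $\oplus$ denote bitwise addition and $\cdot$ the inner product modulo 2. Require that all but the first $2r$ rows of $T$ vanish, and that those rows have the form
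$$\begin{pmatrix}F&w&0&0\\0&0&F'&V\end{pmatrix}.$$
Here $F,F'$ are $r\times r$, $w$ is one column, and $V$ is $r\times(2r-1)$. All indices start at zero. Write
$$z_{i,l}=F_{i,i\oplus l},\qquad z'_{i,l}=F'_{l,i\oplus l},$$
and read these as zero when $i\notin\{0,\dots,r-1\}$. Require $V_{l,v}=z'_{v-l,l}$, which is a condition on one row of $T$.

Each row of $S$ is required to have the form $(\alpha,\beta,0)$ with $\alpha,\beta\in[0,1]^r$. The corresponding row of $ST$ is $(\alpha F,\alpha w,\beta F',\beta V)$. There are three kinds of rows.

*Copying rows ($2r$ rows).* For each $\mu\in\{0,\dots,r-1\}$ and bit $\iota$, fix $\alpha$ and $\beta$ to be the indicators of $\{i:\mu\cdot i=0\}$ and $\{l:\mu\cdot l=\iota\}$. Require $(\alpha F)_v=(\beta F')_v$ whenever $\mu\cdot v=\iota$. Substituting $l=i\oplus v$, these conditions together say
$$\sum_{i:\,\mu\cdot i=0}\big(F_{i,v}-F'_{i\oplus v,v}\big)=0\qquad\text{for all }\mu,v.$$
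The functions $i\mapsto(1+(-1)^{\mu\cdot i})/2$ span $\mathbb R^r$. The conditions are therefore equivalent to $z_{i,l}=z'_{i,l}$ for all $i,l$.

*Multiplying rows ($r$ rows).* For each $i$, fix $\alpha=e_i$ and require $\beta_l=(\alpha F)_{i\oplus l}$, so that $\beta_l=z_{i,l}$. Require $(\beta V)_{i+l}\le\beta_{l+1}$ for $l<r-1$, and $(\beta V)_{i+r-1}\le\alpha w$. Mark the entry $\beta_0$ of row $i=0$.

*Carrying rows ($r$ rows).* For each $i$, fix $\alpha=e_i$ and $\beta=e_0$. For $i<r-1$ require $\alpha w\le(\beta F')_{i+1}$, that is, $w_i\le z_{i+1,0}$. For $i=r-1$ require $\alpha w\le\Delta$, and add the vacuous inequality $0\le1-\Delta$.

This gives property 1. Put $z_j=z_{i,l}$ for $j=ri+l$, and $z_N=\Delta$. After eliminating $w$, the system says exactly that $z_j\in[0,1]$ and
$$\sum_{l'=0}^{r-1}z_{i,l'}\,z_{i+l-l',\,l'}\le z_{j+1}\qquad(j=ri+l<N).\tag{8}$$
The term $l'=l$ is $z_j^2$, and the others are nonnegative. So $\Delta=0$ forces $z_0=0$, which is property 2.

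For property 3, take $z_j=\xi^{2^j}/2$ for $j<N$. Then $z_j^2\le z_{j+1}/2$. Each other nonzero term of (8) has a factor of index greater than $j$: the first factor if $l'>l$, and the second if $l'<l$. That factor is at most $z_{j+1}$. The remaining factors of these terms are distinct variables, so they sum to at most $\sum_{j<N}z_j\le1/6$. Thus (8) holds. ∎

### A.2 The proof of Lemma 3

Say that $u$ *leaks into* $v$ if $u\ne v$ and $M_{vu}>0$. For $p\in\mathcal D$ write $\phi=M^{-1}p\ge0$. We use two facts.

- **(F1)** If $p_v=0$, then $\phi_v=0$, and $\phi_u=0$ for every $u$ leaking into $v$.
- **(F2)** If $p_v\ge1$, then $\phi_v>0$.

The first follows from $p=M\phi$. For the second, note that $\phi\le2p$ and $|\phi|=|p|$. For $p=e_v+\rho\mathbf 1$ these give $\phi_v\ge1-d\rho\ge1/2$, so every off-diagonal entry of $M$ is at most $2\rho$. For any $p\in\mathcal D$ it follows that $\sum_{u\ne v}M_{vu}\phi_u\le2\rho\cdot4d<1$, which proves (F2).

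**Step 1: $h$ leaks into $o$ only.** Apply both facts to $e_h+e_o+e_k$. They show that $h$ can leak only into $o$ or $k$. The vector (D6) has $p_h=1$ and $p_k=0$, which excludes $k$. Since $Me_h\ne e_h$, we get $M_{oh}>0$.

**Step 2: the other columns outside $\Gamma$ are determined.** Let $v\in\Gamma'\cup\{k\}$. The vector $e_v+se_h$ vanishes at $o$, so by (F1) its $\phi$ is supported on $v$. Thus $Me_v$ is proportional to $e_v+se_h$.

Next, $p^\circ$ vanishes at $h$, and $k$ leaks into $h$. So $Me_o$ is proportional to $p^\circ$. In particular, no stratum outside $\Gamma$ leaks into $\Gamma$.

Finally, $e_{g_1}+se_{g_1'}+se_o$ vanishes at $h$ and $k$, so its $\phi$ is supported on $g_1$. Hence
$$M_{og_1}=sM_{g_1g_1}.\tag{9}$$

**Step 3: the vector (D4) for $u$ has $\phi_u=0$.** This vector vanishes at $u'$ and equals 1 outside $\{u,u'\}$. By (F1) and (F2), only $u$ can leak into $u'$. The vector (D3) vanishes at $h$, so it has $\phi_{u'}=0$, although $p_{u'}>0$. Hence some stratum leaks into $u'$, and it must be $u$. Applying (F1) to (D4) gives the claim.

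**Step 4: $M$ encodes a solution.** Let $G$ be the $\Gamma\times\Gamma$ block of $M$. By Step 2, $p_\Gamma=G\phi_\Gamma$. The matrix $G$ is strictly column diagonally dominant with positive diagonal. Its principal minors are therefore positive, and so is the diagonal of $G^{-1}$.

Write $G^{-1}=\Lambda(I-B)$, where $\Lambda$ is positive diagonal and $B$ has zero diagonal. Then
$$\phi_u=\Lambda_u\Big(p_u-\sum_{v\in\Gamma}B_{uv}p_v\Big)\qquad(u\in\Gamma).$$
Step 3 gives $B\mathbf 1=t$. The vectors (D5) then give
$$0\le\phi_u=\tfrac12\Lambda_u\Big(s^2\ell_0-\sum_v\ell_vB_{uv}\Big),$$
so $B$ satisfies $\mathcal L$. Also $(I-B)^{-1}=G\Lambda\ge0$. By (3), $B$ comes from a solution of the row system.

**Step 5: this solution has $z>0$.** For (D6), we have $\phi_{g_1}=\Lambda_{g_1}(1-t_{g_1}-sz)$, and $\phi_h>0$ by (F2). By (2), $G\Lambda$ has unit diagonal, so (9) gives $M_{og_1}\Lambda_{g_1}=s$. Therefore
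$$s(1-t_{g_1})=p_o\ge M_{og_1}\phi_{g_1}+M_{oh}\phi_h>s(1-t_{g_1}-sz).$$
Thus $z>0$. ∎

### A.3 The proof of Lemma 4

For $0\le\zeta\le s$, the matrix $\tilde M-I$ is nonnegative, has zero diagonal, and has row sums at most $sd$. The column sums of $\tilde M$ therefore lie in $[1,1+sd^2]$, which proves the last claim.

Write $\phi=\tilde M^{-1}p$. For $p\in\mathcal D$ the Neumann series gives $\|\phi-p\|_\infty\le4sd\le\rho$. So only coordinates with $p_v<\rho$ need checking. By (5),
$$\phi_\Gamma=(I-B)p_\Gamma,\qquad \phi_{u'}=p_{u'}-s\phi_u.$$

- For (D1), nothing needs checking, and $\phi_v\ge1$. Once the other cases are verified, this gives $\sum_p\tilde M^{-1}p\ge\mathbf 1$.
- The first three kinds of vectors in (D2) are columns of $\tilde M$. For the fourth, $\tilde M$ preserves the span of $e_h,e_o,e_k$, so $\phi$ vanishes elsewhere.
- The vector (D3) equals $\sum_{u\in\Gamma}(1-t_u)\tilde Me_u$, because $(I-B)\mathbf 1=\mathbf 1-t$.
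- For (D4), $\phi_u=\phi_{u'}=0$.
- For (D5), $\phi_u=\frac12(s^2\ell_0-\sum_v\ell_vB_{uv})\ge0$.

For (D6), the coordinates of $\phi$ in $\Gamma\cup\Gamma'$ do not depend on $\zeta$, and those in $\Gamma'$ lie in $[0,1]$. Put
$$\chi=1-s\sum_{v\in\Gamma'}\phi_v\in[1-sd,1],\qquad \zeta=s^2z/\chi.$$
This $\zeta$ lies in the stated interval. Since $\phi_{g_1}=1-t_{g_1}-sz$, the values $(\phi_h,\phi_o,\phi_k)=(\chi,0,0)$ solve the three remaining equations of $\tilde M\phi=p$. ∎

### A.4 The proof of Lemma 5

Let $\bar\theta=\psi-\theta$. From (1),
$$1-\tau=\sum_u\bar\theta_u(1+\omega_u/\psi_u).\tag{10}$$

**(a)** Every design vector is proportional to a column of $P$, so Lemma 3 gives $Me_h=e_h$. Applying $M^{-1}$ to $\tilde b=\kappa(\tilde c+\lambda e_h)$ shows that $\psi_u=\kappa\omega_u$ for $u\ne h$. Moreover $\bar\theta_h=0$, because $p^\circ_h=0$, and $|\bar\theta|=\kappa\nu(1+s)/\Omega$. Substituting into (10) gives (6).

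**(b)** Let $\Sigma\ge I$ be the diagonal matrix of column sums of $\tilde M$. Put $M=\tilde M\Sigma^{-1}$ and $\Phi=\Sigma\tilde M^{-1}P$. By Lemma 4, $M\in\mathscr P_\epsilon$ and the untreated columns of $\Phi$ are nonnegative.

Let $\tilde\omega=\tilde M^{-1}\tilde c=e_o+\gamma\tilde M^{-1}q$. Lemma 4 and $\tilde M\ge I$ give $\mathbf 1\le\tilde M^{-1}q\le q$. Hence $\tilde\omega\ge\gamma\mathbf 1$ and $1\le\tilde\omega_o\le1+\nu^2$. Direct multiplication gives
$$\tilde\psi:=\tilde M^{-1}\tilde b=\kappa\Big(\tilde\omega+\lambda\,\frac{e_h-\zeta e_o+s\zeta e_k}{1+s^2\zeta}\Big).\tag{11}$$
Thus $\tilde\psi_o=\kappa(\tilde\omega_o-\sigma)\ge\kappa\nu$, and all coordinates of $\tilde\psi$ are at least $\kappa\gamma$.

Since $\tilde M^{-1}p^\circ=e_o$, both treated columns of $\Phi$ are nonnegative, and $\psi\ge\delta_0\mathbf 1$. So $(M,\Phi)$ is a model. It has $\bar\theta=\kappa\nu(1+s)e_o/\Omega$, and (10) gives (7).

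**(c)** By (11) and $\tilde\omega\ge\gamma\mathbf 1$, each ratio $\psi_u/\omega_u$ lies in $[1/2,3/2]$. The same holds for $(I,P)$, since $\tilde c\ge\gamma\mathbf 1$. ∎

### A.5 The proofs of Theorems 1 and 2

In both proofs $1/\nu$ is an integer and $s=1/\lceil40d^2/(\epsilon\nu^2)\rceil$. Let $P_\Delta$ be the table built from $\mathcal R_\Delta$, and take $P=P_0$. There are $O(d^2)$ design vectors, so $|q|=O(d^3)$.

By property 1 of Lemma 2, only two design vectors depend on $\Delta$. They change by $\pm s^2\Delta/2$ in the same coordinate. Hence $q,\gamma,\Omega$ and the triple $(a,b,c)$ do not depend on $\Delta$, and
$$\|P_\Delta-P_0\|_1=\gamma s^2\Delta/\Omega\le\Delta/10.\tag{12}$$
By property 2 and Lemma 5(a), the effect is point identified at $P_0$, with the value in (6).

**Theorem 1.** Take $\nu=1/2$, $\kappa=1$ and $\lambda=\gamma/2$, so that $\Omega\le3$. Given $n$, put $\xi=n^{-2^{-N}}/4$ and $\Delta=\xi^{2^N}\le1/n$. Use the solution of $\mathcal R_\Delta$ with $z=\xi/2$. Then $\gamma s^2z/4\le\sigma\le1/2$.

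Subtracting (6) from (7), we find a model with table $P_\Delta$ whose effect $\tau'$ satisfies
$$L(P_0)-\tau'=\frac{\nu(1+s)}{\Omega}\cdot\frac{\sigma}{\tilde\omega_o-\sigma}\ge\frac{\sigma}{12}\ge\frac{\gamma s^2}{384}\,n^{-2^{-N}}.$$
Lemma 1 and (12) give the theorem with $c_0=\gamma s^2/384$. Lemma 5(c) gives the statements about propensities.

**Theorem 2.** Take
$$\nu=\frac1{\lceil6/\eta\rceil},\qquad \lambda=\frac{8(1-\nu-\nu^2)}{s^2},\qquad \kappa=\frac{\nu s^2}{8}.$$
At $\Delta=0$, the entries of the design vectors are multiples of $s^3/(20dm)$. The numbers $\gamma,\kappa,\lambda,\nu$ have numerators and denominators polynomial in $d/(\epsilon\eta)$. This proves statement 1 and the bound on $\delta_0$.

We have $\Omega=(1+\kappa)(1+s+\nu^2)+\kappa\lambda$, so
$$(1+\kappa)(1+s)\le\Omega\le1+3\nu.$$
By (6), $L(P_0)\ge1-\nu\ge1-\eta$.

Now let $\xi=1/4$, so that $\Delta=4^{-2^N}$ and $z=1/8$. Since $2sd\le\nu^2$, Lemma 4 gives
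$$1-\nu-2\nu^2\le\sigma\le1-\nu.$$
Hence $\tilde\omega_o-\sigma\le\nu(1+3\nu)$. By (7), some model with table $P_\Delta$ has
$$1-\tau'\ge(1+3\nu)^{-2}\ge1-6\nu\ge1-\eta.$$
Thus $R(P_0)=R(P_\Delta)\le\tau'\le\eta$, which completes statement 2. Lemma 1 and (12) give statement 3. ∎

### A.6 The proof of Theorem 3

We use two published results.

**Fact A** ([13, Theorem 1]). Let $\mathcal A\subset\mathbb R^v$ be compact, and let $f,g$ be continuous on $\mathcal A$ with $f^{-1}(0)\subseteq g^{-1}(0)$. Suppose that $\mathcal A$ and the graphs of $f,g$ are defined by quantifier-free formulas in real polynomials of degree at most $D$, where $D\ge2$. Then $|g|^{e}\le C'|f|$ on $\mathcal A$, for some constant $C'$ and some $0<e\le(8D)^{2(v+7)}$.

**Fact B** ([14, Theorem 1], in degree two). Let a subset of $\mathbb R^v$, $v\ge2$, be defined by $j$ polynomial equations and weak inequalities. Suppose that these polynomials and a further polynomial $g$ have degree at most 2 and integer coefficients of absolute value at most $H'$. If the minimum of $g$ on a compact connected component of the set is nonzero, its absolute value is at least
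$$\big(2^{4+v/2}\max\{H',2v+2j\}\big)^{-v4^v}.$$

**Statement 1.** Let $p\in Q(v,l)$ and suppose $Q(v',l)\ne\emptyset$. Truncating $p$ at $v'/(1-\epsilon)$ moves it by at most $2\|v-v'\|_1$. Correcting its sum within the coordinate bounds moves it by at most $3\|v-v'\|_1$ more, and produces a point of $Q(v',l)$.

The partial derivatives of (1) are at most $2\delta^{-2}$ in absolute value when $0\le\theta_u,\omega_u\le1$ and $\psi_u\ge\delta$. Hence $R$ is $10\delta^{-2}$-Lipschitz in $(a,b,c)$ for the $\ell_1$ norm.

By Cauchy–Schwarz, the empirical triple has expected $\ell_1$ error at most $3\sqrt{d/n}$. By Markov's inequality, its error is at most $60\sqrt{d/n}$ with probability at least $0.95$. Let $\hat R$ be the minimum of $R$ over tables whose triple is within this distance of the empirical one, or $0$ if there are none. On that event,
$$R(P)-1200\,\delta^{-2}\sqrt{d/n}\le\hat R\le R(P)\le L(P).$$

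**Statement 2.** Let $\hat P$ be the empirical table and $\Delta_n=20\sqrt{dK/n}$. In the same way, $\|\hat P-P\|_1\le\Delta_n$ with probability at least $0.95$. Define
$$\hat L=\min\{\tau(\Phi):(M,\Phi)\text{ is a model},\ \|M\Phi-\hat P\|_1\le\Delta_n\},\tag{13}$$
with value $0$ if the set is empty. This statistic is valid. On the same event, $\hat L=\tau(\Phi)$ for a model with $\|M\Phi-P\|_1\le2\Delta_n$.

Let $\mathcal A$ be the set of $(M,A,\mu,t)$ with $M\in\mathscr P_\epsilon$, $MA=I$, $\mu\in[0,1]^d$, $0\le t\le4$, and, entrywise,
$$AP\ge-t,\qquad Ab\ge\delta-t,\qquad -t\le\mu_u(Ab)_u-(Aa)_u\le t.$$
It is compact, and is defined by $O(d^2+dK)$ polynomials of degree at most 2 in $2d^2+d+1$ variables. Put $F=\sum_u\mu_u(A(b+c))_u$. If $t=0$, then $(M,AP)$ is a model with table $P$, so $F=\tau(AP)\ge L(P)$.

The minimizer in (13) gives a point of $\mathcal A$ by setting
$$A=M^{-1},\qquad \mu_u=\theta_u/\psi_u,\qquad t=\|\Phi-AP\|_1\le\min\{4,4\Delta_n\}.$$
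At this point $\hat L\ge F-t$. Apply Fact A to the functions $t$ and $\max\{L(P)-F,0\}$. With $e=16^{2(2d^2+d+8)}$, we obtain
$$L(P)-\hat L\le t+(C't)^{1/e}\le C_P\,n^{-1/(2e)}.$$

**Statement 3.** Choose a multiple $\ell$ of $1/(2H)$ with $L(P)-1/(2H)\le\ell<L(P)$. On the compact set $\mathcal A\cap\{F\le\ell\}$ we have $t>0$. After clearing denominators, its defining polynomials have integer coefficients of size $O(H)$. Fact B gives $t\ge(HKd)^{-2^{Cd^2}}$ on this set.

For $n$ as in the statement, with a larger $C$, the number $4\Delta_n$ is below both this value and $1/(2H)$. The minimizer then has $F>\ell$. Hence $\hat L\ge\ell-1/(2H)\ge L(P)-\eta$. ∎

### A.7 The proof of Theorem 4

**(a)** Put $\epsilon'=\epsilon/2$ and $s=\epsilon'/d$. Name $4N'+6$ of the strata
$$A_1,A_2,A_3,\qquad u_0,\dots,u_{N'},\qquad v_j,k_j,l_j\ \ (0\le j<N'),\qquad h,\ o.$$

*The box.* In every row other than $o$, let $M=(1-\epsilon')(I+E)$. Row $o$ completes each column sum to one. Writing $u\to v$ for the entry $E_{vu}$, impose the following for each $j<N'$:

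- The entries $u_j\to k_j$, $v_j\to k_j$, $v_j\to l_j$, $u_{j+1}\to l_j$, $k_j\to h$ and $l_j\to h$ equal $s$.
- The entries $A_1\to u_j$, $A_2\to v_j$, $A_3\to k_j$ and $u_j\to l_j$ are free in $[0,s]$.

All other entries of $E$ vanish. The column sums of $E$ are at most $\epsilon'$, so this defines a box inside $\mathscr P_{\epsilon'}$.

*The table.* Measure masses in units of $1/\Omega$, where $\Omega=8d-3$. Let $\phi_u\in\mathbb R^2$ list the masses of stratum $u$ in the cells $(X\ne x,Y=y)$ and $(X=x,Y=y)$.

In the base model, all free entries equal $s$. Set $\phi_{A_1}=(1,0)$ and $\phi_{A_2}=(0,1)$. Set $\phi=(0,0)$ at $h$ and at all $k_j,l_j$, and $\phi=(1,1)$ elsewhere. Let $\psi_{v_0}=2$, let $\psi_u=4$ otherwise, and let $\omega=\psi+e_{v_0}$. The two remaining cells are then strictly positive, and every propensity is $1/2$ or $2/5$. Let $P_0$ be the resulting table.

*Uniqueness.* Consider any model with table $P_0$. The rows $A_1,A_2,A_3,u_{N'}$ determine their own latent masses. Row $h$ forces $\phi=0$ at $h$ and at all $k_j,l_j$.

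Write the entries $A_1\to u_j$ and $A_2\to v_j$ as $s-z_j$ and $s-z_j'$, and put $z_{N'}=0$. Rows $u_j$ and $v_j$ give
$$\phi_{u_j}=(1+z_j,1),\qquad\phi_{v_j}=(1,1+z_j').$$
Rows $k_j$ and $l_j$ read
$$E_{k_jA_3}(1,1)+s\phi_{u_j}+s\phi_{v_j}=s(3,3),\qquad E_{l_ju_j}\phi_{u_j}+s\phi_{v_j}+s\phi_{u_{j+1}}=s(3,3).$$
These equations are equivalent to
$$z_j'=z_j,\qquad E_{k_jA_3}=E_{l_ju_j}=s(1-z_j),\qquad z_{j+1}=z_j^2.\tag{14}$$
All $z_j$ therefore vanish, so $M$ and $\Phi$ are unique.

*The alternative.* For $0<\xi\le s$, put $z_j=\xi^{2^j}$ for $j\le N'$, and define $M_\xi$ by (14). Obtain $P_\xi$ from $P_0$ by moving $(1-\epsilon')z_{N'}$ units from row $o$ to row $u_{N'}$ in the cell $(X\ne x,Y=y)$. Make the opposite move in the other untreated cell. Then $(a,b,c)$ is unchanged, and
$$\|P_\xi-P_0\|_1\le4\xi^{2^{N'}}/\Omega\le\xi^{2^{N'}}/10.$$

Outside row $o$, the two cells of $\Phi_\xi=M_\xi^{-1}P_\xi$ with $Y=y$ take the values described above. In particular, every entry that is zero in the base model stays zero. By continuity, the other entries stay positive, and $\psi_u\ge1$ unit for all $u$, whenever $\xi\le\xi_0$ for some $\xi_0\in(0,s]$. So $(M_\xi,\Phi_\xi)$ is a model for $\delta\le\delta_0=1/\Omega$.

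Column $v_0$ of $M_\xi$ does not depend on $\xi$, so still $\omega=\psi+e_{v_0}$. Row $v_0$ gives $\theta_{v_0}=1+\xi$ and $\psi_{v_0}=2+4\xi$. Since $|\theta|$ is fixed,
$$\tau(\Phi_\xi)=\frac1\Omega\Big(2|\theta|+\frac{1+\xi}{2+4\xi}\Big)\le L(P_0)-\frac{\xi}{3\Omega}.$$

*Positivity.* Multiply every matrix in the box, and every table, on the left by $(1-\epsilon')I+\epsilon'\mathbf 1\mathbf 1^{\mathsf T}/d$. This maps the box onto a box inside $\mathscr P_\epsilon$ and makes the tables strictly positive. It preserves the compatible latent tables and does not increase $\ell_1$ distances. Lemma 1 with $\xi=\xi_0n^{-2^{-N'}}$ now proves (a).

**(b)** Use the statistic (13). Let $\mathcal A\subset\mathbb R^{4d+1}$ be the compact set of pairs $(\Phi,t)$, with $0\le t\le1$, for which some $M$ makes $(M,\Phi)$ a model and puts every entry of $M\Phi-P$ in $[-t,t]$.

For fixed $(\Phi,t)$, these matrices $M$ form a bounded polyhedron. It is nonempty exactly when it has a vertex. By Cramer's rule, this is a Boolean combination of sign conditions on minors of the augmented constraint matrix. Only $8d$ rows of that matrix depend on $(\Phi,t)$, and they do so affinely. Hence $\mathcal A$ has a quantifier-free description of degree at most $8d$.

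Clearing the denominators $\psi_u$ shows that the graph of $\max\{L(P)-\tau(\Phi),0\}$ has such a description too. This function vanishes when $t=0$. Fact A therefore gives
$$L(P)-\tau(\Phi)\le(C't)^{1/e},\qquad e=(64d)^{2(4d+8)}.$$
With probability at least $0.95$, the minimizer in (13) belongs to $\mathcal A$ with $t\le2\Delta_n=O(n^{-1/2})$. This proves (b). ∎
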